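# One Third Is the Threshold for Acceleration with Arbitrarily Corrupted Function and Gradient Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smooth convex minimization when each oracle call returns an accurate function value and gradient with conditional probability at least $p$, and an arbitrary reply otherwise. Here "accurate" means within a requested tolerance, polynomial in the target accuracy $\epsilon$. We determine the values of $p$ for which the accelerated complexity exponent $1/2$ is attainable. If $p>1/3$, then for every $\omega>0$ our algorithm reaches a point with $f(x)-f_*\le\epsilon$ in $O(\epsilon^{-1/2-\omega})$ expected calls, in any dimension. With high probability it also names two points, one of which is $\epsilon$-accurate. If $p\le1/3$, every randomized algorithm needs $\Omega(\epsilon^{-1/2-1/11})$ calls on some high-dimensional instance, even when the accurate replies are exact. The exponent in this lower bound tends to infinity as $p\to0$.

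## 1. Introduction

We want to solve $\min_{x\in\mathbb R^n}f(x)$ from a starting point $x_0$, using estimates of $f$ and $\nabla f$ of which a majority may be adversarial.

**Assumption 1** *The function $f$ is convex, its gradient is $L$-Lipschitz, and it attains its minimum $f_*$ within distance $R$ of $x_0$.*

We write $\kappa=LR^2/\epsilon$ and assume $\kappa\ge2$. With exact information, the dimension-free complexity of reaching accuracy $\epsilon$ is $\Theta(\sqrt\kappa)$ [11, 12].

Stochastic adaptive methods are usually analyzed by assuming that the estimates are accurate, or *true*, with conditional probability $p>1/2$ [2, 15]. Tran, Nguyen and Scheinberg [17] obtained the accelerated rate in this setting; see also [14]. Besides $p>1/2$, they require the errors to decay in expectation, which limits the size of the false estimates. Their bound on the expected hitting time contains the factor $(2p-1)^{-2}$. This raises the question of how often an oracle must tell the truth for acceleration to be possible at all.

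Existing adaptive methods for $p\le1/2$ rely on function values that can be trusted to some degree. These values are exact in [7] and have errors with bounded moments in [16]. The accelerated method of [19] assumes bounded errors in function differences, together with moment or almost-sure bounds on gradient errors.

Without such assumptions, an oracle with $p\le1/2$ can imitate two different objectives. An algorithm can then hope to visit a solution, or to place one in a short list, as in list-decodable learning [4]. In [4] the untrusted data are a fixed collection of functions, and in [6] the large noise does not depend on the query point. In our setting nothing links a reply at one point to a reply at another. Following every plausible reply through $\sqrt\kappa$ steps takes exponentially many calls.

**Contributions.** We show that the threshold is $p=1/3$.

- For $p>1/3$ and every $\omega>0$, the expected hitting time can be made $O_\omega((3p-1)^{-2}\kappa^{1/2+\omega})$ (Theorem 8). False replies are unrestricted. In exchange, true replies must have polynomially small absolute error, in place of the relative accuracy conditions of [17].
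- For $p\le1/3$, every algorithm needs $\Omega_q(\kappa^{1/2+(\log_2q)/11})$ calls in high dimension, where $q=\lfloor1/p\rfloor-1\ge2$ (Theorem 9).

We know of no earlier accelerated bound for $p\le1/2$ with arbitrary corruption of both values and gradients.

The algorithm uses several known tools: FISTA [1], maxima of affine models [13], inexact models [5], and acceleration on the Moreau envelope [8, 10]. The new ingredients are a test that exploits a harmful false model, a comparison that keeps the list of solutions at size two, and a recursion that makes both cheap. The lower bound combines a new tree of convex functions with the classical max-function [11], local smoothing [9] and random directions [18].

## 2. Function oracles

**(i) Corrupted oracle.** Given a point $x$ and a tolerance $\delta>0$, the oracle returns a reply $(v,g)\in\mathbb R\times\mathbb R^n$. The reply is *true* if
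$$|v-f(x)|\le\delta\quad\text{and}\quad\|g-\nabla f(x)\|\le\delta.\tag{1}$$

**Assumption 2** *Conditionally on the entire past, including the current query, each reply is true with probability at least $p$.*

A point is $\epsilon$-accurate if $f(x)-f_*\le\epsilon$. Following [2, 17], we measure complexity by a hitting time: $N_\epsilon$ is the index of the first call made at an $\epsilon$-accurate point.

**(ii) Pair oracle.** Given $x$, this oracle returns two replies, at least one of which satisfies (1). We call one use of it a *query*.

**Lemma 1** *Let Assumption 2 hold with $p>1/3$. Then $S$ calls with tolerance $\delta/5$ simulate one query, with conditional failure probability at most $\exp(-2S(p-1/3)^2)$.*

A pair oracle for $f$ is also a pair oracle, with the same tolerance, for $f$ plus any known differentiable function.

## 3. Algorithm Framework

We rescale so that $L=R=1$, $x_0=0$ and $\epsilon=1/\kappa$. Fix an integer $J\ge2$. Constants in $O(\cdot)$ may depend on $J$. Let $Q=\max\{Q_0,\lceil\kappa^{1/(J-1)}\rceil\}$, where $Q_0$ is a sufficiently large integer depending only on $J$. For $0\le j\le J$ set
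$$\mu_j=Q^{1-j},\quad\Lambda=Q^3,\quad\xi=Q^{-J-5},\quad r_j=\xi^{J+1-j},\quad r_*=\xi^{J+2},\quad\delta=r_*^3.$$

**Definition 2 (Level-$j$ problem)** *A level-$j$ problem is a pair $(\varphi,x)$. The function $\varphi$ is $f$ plus a known quadratic with Hessian $\nu I$, where $\mu_j\le\nu\le2\mu_j$. The point $x$ lies within $3^{J-j}$ of the minimizer $x^*$ of $\varphi$. A point is* good *if it lies within $r_*$ of $x^*$.*

At level $j$ we write $\varphi^*=\varphi(x^*)$ and
$$\mu=\mu_j,\qquad\lambda=Q\mu,\qquad K=\Lambda/\mu,\qquad e=\mu r_j^2/Q^5.$$
The function $\varphi$ is $\mu$-strongly convex and $3Q$-smooth, and $K\xi\le Q^{-3}$. For $j\ge1$ we also have $e\ge r_*^2/\xi^3$. Define
$$\varphi_y=\varphi+\tfrac\lambda2\|\cdot-y\|^2,\qquad\Phi(y)=\min\varphi_y.$$
The Moreau envelope $\Phi$ satisfies
$$\tfrac\mu4\|y-x^*\|^2\le\Phi(y)-\varphi^*\le\tfrac\lambda2\|y-x^*\|^2.\tag{2}$$

**FISTA steps.** Given $H>0$, $\eta\ge0$ and a start $x_0$, put $y_1=x_0$, $t_0=0$ and $t_k=\frac12\big(1+\sqrt{1+4t_{k-1}^2}\big)$. Step $k$ receives a convex model $m_k$ and computes
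$$\begin{aligned}x_k&=\arg\min_u\{m_k(u)+\tfrac H2\|u-y_k\|^2\},\\F_k&=m_k(x_k)+\tfrac H2\|x_k-y_k\|^2+\eta,\\y_{k+1}&=x_k+\tfrac{t_k-1}{t_{k+1}}(x_k-x_{k-1}).\end{aligned}\tag{3}$$

Algorithm 1 applies these steps to $\Phi$ and solves the proximal subproblems recursively.

> **Algorithm 1** $\mathrm{Solve}_j(\varphi,x)$
>
> 1. Set $Z=\emptyset$ and $r=3^{J-j}$.
> 2. If $j=0$, take $(J+5)(J+2)+1$ gradient steps $u\mapsto u-g/\nu$ from $x$, branching on both replies at every step. Put all endpoints in $Z$.
> 3. If $j\ge1$, repeat the following *round* while $r>r_j$.
>    - Set $w=\mu r^2/200$.
>    - From $x$, run $N=\lceil12\sqrt Q\rceil$ steps of (3) with $H=2\lambda$, $\eta=3e$ and $m_k=\mathrm{Model}(y_k)$.
>    - Set $x\leftarrow x_N$ and $r\leftarrow r/2$.
> 4. While two points of $Z$ are more than $r_0/2$ apart, apply Compare to them. If it accepts, return these two points. Otherwise delete the rejected point.
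> 5. Return $x$ and any point of $Z$ ($x$ twice if $Z$ is empty).

Compare is provided by Lemma 6. The other subroutines are as follows.

**Descend$(h,u)$.** Starting from $u$, run $\lceil\log_2(2Q^2/r_*)\rceil$ blocks of $\lceil6\sqrt K\rceil$ steps of (3). Each block restarts from the last iterate of the previous one. Use $H=2\Lambda$, $\eta=4\delta$ and $m_k=v+\langle g,\cdot-y_k\rangle-2\delta$, where $(v,g)$ is a selected reply for $h$ at $y_k$. Return the last iterate.

**Test$(\ell,z,b)$.** Here $\ell$ is affine, $z$ is a point and $b$ is a number. Define
$$h_c=\varphi-c+\pi(\ell-c),\qquad\pi(t)=\begin{cases}-t,&t\le0,\\-t+t^2/(2w),&0\le t\le w,\\-w/2,&t\ge w.\end{cases}$$
For $i=0,\dots,900Q$, set $c=b+e-iw$, replace $z$ by $\mathrm{Descend}(h_c,z)$, and add $z$ to $Z$. At each query point $y$ of Descend, inspect the two replies for $\varphi$. If both values are below $\ell(y)-\delta$, stop the test and declare $\ell$ *refuted*. Otherwise select the reply with the smaller value.

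**Model$(y)$**, at step $k$ of a round.

1. Call $\mathrm{Solve}_{j-1}(\varphi_y,y)$ and query $\varphi_y$ at both outputs. Call a reply *flat* if its gradient has norm at most $2\Lambda r_{j-1}$. If some query has two flat replies, keep just those two. Otherwise keep all flat replies.
2. A kept reply at $z$ with value $\tilde v$ gives a *proposal* $(z,v)$, where $v=\tilde v+\delta$. Associate with it
$$b=v-\tfrac\lambda2\|z-y\|^2,\quad\ell(u)=b+\lambda\langle y-z,u-z\rangle-e,\quad a(u)=v+\lambda\langle y-z,u-y\rangle-e.$$
Discard it if $\|z-y\|>4r$, or if $k\ge2$ and $a(x_{k-1})>F_{k-1}$.
3. If two proposals remain, number them so that $v_1\ge v_2$. For $i=1,2$ put $i'=3-i$ and
$$D_i=v_i-v_{i'}+\tfrac\lambda2\|z_1-z_2\|^2.$$
For each $i$ with $D_i\ge2e$, run $\mathrm{Test}(\ell_i,z_{i'},b_{i'})$. Discard refuted proposals. If both still remain and $D_2<2e$, discard proposal 2.
4. Return the maximum of the remaining functions $a$, or the zero function if none remains.

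The idea behind Test is that a false lower model $\ell$ does harm when it exceeds $\varphi$ at $x^*$. In that case $x^*$ lies in the convex region $\{\varphi<\ell\}$. In this region the true value is below $\ell$, so the other reply must stay above $\ell$ to avoid a refutation. The true reply can therefore be recognized, and an accelerated method that stays in the region finds $x^*$.

## 4. Analysis

### 4.1. Bound on the Expected Hitting Time for $p>1/3$

Lemmas 3–6 and Theorem 7 concern a level-$j$ problem with a pair oracle. In Lemmas 4 and 5, $j\ge1$, $r_j<r\le3^{J-j}$ and $w=\mu r^2/200$.

**Lemma 3 (Queries stay in a sublevel set)** *Let $h$ be $\mu$-strongly convex and $\Lambda$-smooth, with minimizer within $Q^2$ of $u$. As long as all previously selected replies are true, each query point $y$ of $\mathrm{Descend}(h,u)$ satisfies $h(y)\le h(u)+r_*^2$. If all selected replies are true, the output is within $r_*$ of the minimizer.*

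**Lemma 4 (A harmful model is refuted or reveals the solution)** *Test never refutes a function $\ell$ with $\ell\le\varphi$. Suppose that*
$$\varphi(z)\le b\le\varphi^*+900Qw+e,\quad\ell(z)\ge b+e,\quad\|z-x^*\|\le7r,\quad\|\nabla\ell\|\le4\lambda r.$$
*If $\ell(x^*)\ge\varphi^*+4w$, then $\mathrm{Test}(\ell,z,b)$ refutes $\ell$ or adds a good point to $Z$.*

**Lemma 5 (Bounds for the model)** *Suppose that $\|y_k-x^*\|\le3r$ and, if $k\ge2$, that $\Phi(x_{k-1})\le F_{k-1}$. Then $\mathrm{Model}(y_k)$ adds a good point to $Z$ or returns $m_k$ with*
$$\Phi\le m_k+\lambda\|\cdot-y_k\|^2+3e,\qquad m_k(x^*)\le\varphi^*+4w,\qquad m_k(x_{k-1})\le F_{k-1}\ \ (k\ge2).$$

The tests produce many candidates, while the next level can accept only two. The next lemma reduces their number.

**Lemma 6 (Comparison of two candidates)** *There is a procedure Compare that takes two points more than $r_0/2$ apart and makes $O(\log^2K)$ queries, whatever the replies. It either rejects one point, which is then not good, or accepts, in which case one of the two points is within $r_0$ of $x^*$.*

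**Theorem 7** *One output of $\mathrm{Solve}_j$ lies within $r_j$ of $x^*$. For arbitrary starting points and replies, $\mathrm{Solve}_j$ makes $O(Q^{(j+5)/2}\log^{j+2}Q)$ queries.*

Combining Theorem 7 with Lemma 1 gives the upper bound, stated in the original scale.

**Theorem 8 (Acceleration above one third)** *For every $\omega>0$ there is a constant $C_\omega$ with the following property. Let Assumptions 1 and 2 hold with $p>1/3$, and let $0<\beta\le1/2$. Given $L,R,\epsilon,p,\beta$, an algorithm makes at most*
$$C_\omega(3p-1)^{-2}\kappa^{1/2+\omega}\log(1/\beta)$$
*calls, with tolerance at least $\min\{LR,LR^2\}\kappa^{-C_\omega}$, and returns two points. With probability at least $1-\beta$, one of them is $\epsilon$-accurate. Repeating the algorithm and calling the oracle at its outputs gives*
$$\mathbb E[N_\epsilon]\le C_\omega(3p-1)^{-2}\kappa^{1/2+\omega}.$$

### 4.2. Lower Bound on the Hitting Time for $p\le1/3$

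With three replies, the adversary can spend one on defending all its earlier claims and still has two with which to create a new ambiguity. This lets it sustain a tree of objectives, with an independent hard problem at each leaf.

**Theorem 9 (No acceleration at or below one third)** *Let $0<p\le1/3$ and $q=\lfloor1/p\rfloor-1$. There is $c_q>0$ such that, whenever $\kappa$ is sufficiently large, the following holds in some dimension $n=n(q,\kappa)$. For every randomized algorithm there are a function and an oracle satisfying Assumptions 1 and 2 for which*
$$\mathbb P\big(N_\epsilon>c_q\,\kappa^{1/2+(\log_2q)/11}\big)\ge\tfrac12.$$
*Each reply of this oracle equals $(f(x),\nabla f(x))$ exactly with conditional probability at least $p$.*

**Remark 1 (Discussion and Future Work)**

(a) *One output.* For $p\le1/2$ two outputs are necessary, since the oracle can mix two quadratics with distant minimizers equally. For $p>1/2$, apply Theorem 8 with accuracy $\epsilon/2$. Then make $O((2p-1)^{-2}\log(1/\beta))$ calls with tolerance $\epsilon/4$ at each output and keep the point with the smaller median value. It is $\epsilon$-accurate with probability at least $1-2\beta$. The total cost is $O_\omega((\kappa^{1/2+\omega}+(2p-1)^{-2})\log(1/\beta))$, so in this model the factor $(2p-1)^{-2}$ becomes an additive term.

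(b) *Function values are essential.* With gradients alone and $p\le1/2$, returning two points as in Theorem 8 takes $\Omega(1/\epsilon)$ calls. To see this, let $s=10\epsilon$, draw $c$ uniformly from $[-1,1]$, and let $f'(x)$ be $x-c$ clipped to $[-s,s]$. When $|x-c|\ge s$, the oracle returns $\pm s$ with a fair sign; otherwise it is exact. An $\epsilon$-accurate point lies within $1/10+s/2$ of $c$. Hence $T$ calls and two outputs succeed with probability at most $1/5+(T+1)s$.

(c) *What remains open.* These results concern oracle complexity. The constants $C_\omega$ are very large, and the method does not adapt its step size to local curvature. We do not know whether the factor $\kappa^\omega$ can be removed, or what the optimal complexity is for $p\le1/3$.

## Appendix A. Detailed Proofs for Theorem 8

### A.1. Proof of Lemma 1

Measure the distance between replies by $\max\{|v-v'|,\|g-g'\|\}$. Call a reply *heavy* if more than $S/3$ of the replies lie within $2\delta/5$ of it. Choose a maximal set of heavy replies with pairwise distances greater than $4\delta/5$. The corresponding balls are disjoint, so this set has at most two elements. Return it, padded arbitrarily to size two.

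By the Azuma–Hoeffding inequality, more than $S/3$ replies are true at tolerance $\delta/5$, except with the stated probability. In that case every true reply is heavy, so it is within $4\delta/5$ of a chosen reply. That chosen reply satisfies (1). ∎

### A.2. Lemma 10 and Proof

We need the FISTA estimate of [1] in a form that only constrains the models at specified points. Recall that $t_k^2-t_k=t_{k-1}^2$ and $k/2\le t_k\le k$.

**Lemma 10** *In (3), suppose that $m_i(\bar x)\le c$ for $1\le i\le k$ and $m_i(x_{i-1})\le F_{i-1}$ for $2\le i\le k$. Put $s_i=x_{i-1}+t_i(x_i-x_{i-1})$. Then $y_{k+1}\in\operatorname{conv}\{s_1,\dots,s_k\}$ and*
$$t_k^2(F_k-c)+\tfrac H2\|s_k-\bar x\|^2\le\tfrac H2\|x_0-\bar x\|^2+kt_k^2\eta.$$

**Proof** Strong convexity gives, for every $u$,
$$F_i+\tfrac H2\|u-x_i\|^2\le m_i(u)+\tfrac H2\|u-y_i\|^2+\eta,\tag{4}$$
with equality if $m_i$ is affine. Take $u=(1-1/t_i)x_{i-1}+\bar x/t_i$ and set $s_0=x_0$. Then $t_i(u-x_i)=\bar x-s_i$ and $t_i(u-y_i)=\bar x-s_{i-1}$. By convexity of $m_i$,
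$$t_i^2(F_i-c)+\tfrac H2\|s_i-\bar x\|^2\le t_{i-1}^2(F_{i-1}-c)+\tfrac H2\|s_{i-1}-\bar x\|^2+t_i^2\eta,$$
where the first term on the right is absent for $i=1$. Summing proves the inequality. The inclusion follows from $x_1=s_1$, $x_i\in[x_{i-1},s_i]$ and $y_{i+1}\in[x_i,s_i]$. ∎

### A.3. Proof of Lemma 3: Queries stay in a sublevel set

Since $\delta\le\mu\le\Lambda$, strong convexity, smoothness and Young's inequality show that a true reply gives
$$m_k\le h\le m_k+\Lambda\|\cdot-y_k\|^2+4\delta.$$
By the equality case of (4), $h\le F_k+\Lambda\|\cdot-x_k\|^2$. In particular $m_{k+1}(x_k)\le h(x_k)\le F_k$.

Within a block, consider the usual inertial energy $E_k=F_k+\Lambda\|x_k-x_{k-1}\|^2$ (compare [3]). Since $\|y_{k+1}-x_k\|\le\|x_k-x_{k-1}\|$, both $h(x_k)$ and $h(y_{k+1})$ are at most $E_k$. Applying (4) at $x_{k-1}$ gives $E_1\le h(x_0)+4\delta$ and $E_k\le E_{k-1}+4\delta$. The total increase over all blocks is $O(\delta\sqrt K\log Q)\le r_*^2$. This proves the first claim.

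Let $N'=\lceil6\sqrt K\rceil$, and let $d$ and $d_+$ be the distances to the minimizer before and after a block. Lemma 10 with $c=\min h$ gives
$$\tfrac\mu2d_+^2\le4\Lambda d^2/N'^2+4N'\delta,\qquad\text{so}\qquad d_+^2\le d^2/4+8N'\delta/\mu.$$
The final squared distance is at most $r_*^2/4+11N'\delta/\mu\le r_*^2$. ∎

### A.4. Proof of Lemma 4: A harmful model is refuted or reveals the solution

One of the two replies is true, so a refutation at $y$ implies $\varphi(y)<\ell(y)$. This proves the first claim. Now assume the other hypotheses and that no refutation occurs.

The function $\pi$ is convex and $(1/w)$-smooth, with $-1\le\pi'\le0$ and $-t\le\pi(t)\le\max\{-t,0\}$. Hence
$$\varphi-\ell\le h_c\le\varphi-\min\{\ell,c\},\qquad h_{c-w}\le h_c+w.\tag{5}$$
The function $h_c$ is $\mu$-strongly convex. Its smoothness constant is at most
$$3Q+16\lambda^2r^2/w=3Q+3200Q\lambda\le\Lambda.$$
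At its minimizer $\|\nabla\varphi\|\le\|\nabla\ell\|$, so that minimizer is within $4Qr$ of $x^*$.

Consider a call $\mathrm{Descend}(h_c,z)$ with
$$h_c(z)\le-e,\qquad\|z-x^*\|\le5Qr.\tag{6}$$
By (5), the first call satisfies (6). Lemma 3 applies because $9Qr\le Q^2$. If all earlier selections in the call were true, the next query point satisfies
$$\varphi(y)-\ell(y)\le h_c(y)\le-e+r_*^2<-2\delta.$$
A true reply at $y$ therefore has value below $\ell(y)-\delta$. The other reply does not, so the selected reply is true. By induction all selections are true, and the output $z^+$ is within $r_*$ of the minimizer of $h_c$.

There are two cases.

- If $c\le\ell(x^*)-w$, then $\nabla h_c(x^*)=0$, so $z^+$ is good.
- Otherwise (5) gives $\min h_c\le\varphi^*-\ell(x^*)+w\le-3w$. Then $h_c(z^+)\le-3w+\Lambda r_*^2/2\le-2w$, and so $h_{c-w}(z^+)\le-w\le-e$. Also $\|z^+-x^*\|\le4Qr+r_*$. Thus the next call satisfies (6).

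The last value of $c$ is at most $\varphi^*+2e\le\ell(x^*)-w$, so the first case eventually occurs. ∎

### A.5. Proof of Lemma 5: Bounds for the model

Write $y=y_k$ and let $\bar z$ minimize $\varphi_y$. From $\varphi_y(\bar z)\le\varphi_y(x^*)$ we get $\|y-\bar z\|\le\|y-x^*\|\le3r$. Hence $(\varphi_y,y)$ is a level-$(j-1)$ problem. We use Theorem 7 at level $j-1$, which is legitimate because that theorem is proved by induction on $j$.

*One proposal is correct.* One output is within $r_{j-1}$ of $\bar z$, and a true reply there is flat. If a query has two flat replies, one of those is true. In either case a true flat reply is kept. Fix one, and call its proposal $(z,v)$ *correct*. Since $\|\nabla\varphi_y(z)\|\le3\Lambda\xi r_j$,
$$\varphi_y(z)\le v\le\Phi(y)+2\delta+\frac{9\Lambda^2\xi^2r_j^2}{2\lambda}\le\Phi(y)+2\delta+\frac{9e}{2Q^2}\le\Phi(y)+\frac e{2Q}.\tag{7}$$
In particular $\varphi(z)\le b$ and $\frac{\lambda+\mu}2\|z-\bar z\|^2\le e/(2Q)$.

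*Its models are valid.* For every proposal, direct expansion gives
$$\ell(u)+\tfrac\lambda2\|u-y\|^2=v+\tfrac\lambda2\|u-z\|^2-e,\qquad a=\ell-\frac{\|\nabla\ell\|^2}{2\lambda}.\tag{8}$$
For the correct proposal, Young's inequality and the $(\lambda+\mu)$-strong convexity of $\varphi_y$ give
$$\tfrac\lambda2\|u-z\|^2\le\tfrac{\lambda+\mu}2\|u-\bar z\|^2+Q\tfrac{\lambda+\mu}2\|z-\bar z\|^2\le\varphi_y(u)-\Phi(y)+\tfrac e2.$$
With (7) and (8), this shows $\ell\le\varphi$. The Moreau envelope of $\ell$ is $a$, so $a\le\Phi$. Moreover,
$$\Phi(u)\le b+\tfrac\lambda2\|u-z\|^2=a(u)+\tfrac\lambda2\|u-y\|^2+e.\tag{9}$$
Since $\|z-y\|\le4r$, $a\le\Phi$ and $\ell\le\varphi$, the correct proposal passes step 2 and is never refuted.

*First and third inequalities.* The third is enforced by step 2. If the correct proposal remains to the end, the first follows from (9). Otherwise it is proposal 2, proposal 1 remains, and $D_2<2e$. Then
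$$a_2(u)-a_1(u)=v_2-v_1+\lambda\langle z_1-z_2,u-y\rangle\le D_2+\tfrac\lambda2\|u-y\|^2,$$
and (9) again gives the first inequality.

*Second inequality.* Assume that no good point is added. The correct proposal has $a(x^*)\le\varphi^*$. Suppose that proposal $i$ remains and proposal $i'$ is the correct one.

If $D_i\ge2e$, then (8) gives $\ell_i(z_{i'})-b_{i'}=D_i-e\ge e$. By (2) and (7),
$$b_{i'}\le\varphi^*+\tfrac92\lambda r^2+e=\varphi^*+900Qw+e.$$
Step 2 ensures $\|z_{i'}-x^*\|\le7r$ and $\|\nabla\ell_i\|\le4\lambda r$. The test neither refuted $\ell_i$ nor found a good point, so Lemma 4 gives $a_i(x^*)\le\ell_i(x^*)<\varphi^*+4w$.

If $D_i<2e$, then $i=1$ by the last rule of step 3. Since $v_1\ge v_2$, we have $v_1-v_2<2e$ and $\lambda\|z_1-z_2\|^2<4e$. Therefore
$$a_1(x^*)\le a_2(x^*)+2e+6r\sqrt{\lambda e}\le\varphi^*+2e+6\mu r^2/Q^2\le\varphi^*+4w.\qquad∎$$

### A.6. Proof of Lemma 6: Comparison of two candidates

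Let the points be $z_0,z_1$, with $\rho=\|z_1-z_0\|>r_0/2$. The function
$$\psi(t)=\frac{\varphi(z_0+t(z_1-z_0))}{\mu\rho^2}-\frac12\Big(t-\frac12\Big)^2,\qquad0\le t\le1,$$
is convex and $K$-smooth. Each reply on the segment gives an estimated value and slope of $\psi$. For a true reply, both errors are at most $\frac\delta\mu\max\{\rho^{-1},\rho^{-2}\}\le\theta:=1/(200K)$.

If $z_0$ is good, then $|\psi'(0)-\frac12|\le Kr_*/\rho\le\frac18$, so all true slopes lie in $[\frac14,2K]$. Call a reply with such a slope *rising*. Symmetrically, if $z_1$ is good, all true slopes lie in $[-2K,-\frac14]$. Call such replies *falling*.

*Rejection rules.* Reject $z_0$ if some query has no rising reply, and $z_1$ if some query has no falling reply. Otherwise every query has exactly one of each. Denote their values by $A(t),B(t)$ and their slopes by $A'(t),B'(t)$, respectively.

Also reject $z_0$ unless the rising reply at $0$ has gradient norm at most $2\Lambda r_*$ and
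$$A(t)-A(s)\ge\tfrac12A'(s)(t-s)\quad\text{for all queried }s<t.\tag{10}$$
Likewise reject $z_1$ unless the falling reply at $1$ has gradient norm at most $2\Lambda r_*$ and
$$B(s)-B(t)\ge\tfrac12|B'(t)|(t-s)\quad\text{for all queried }s<t.\tag{11}$$
The rules are checked after each query, and the procedure stops at the first rejection.

Distinct queried parameters will be at least $1/(8K)$ apart, so $3\theta\le(t-s)/8$. If $z_0$ is good, the rising replies are true. The gradient condition then holds, and convexity gives $A(t)-A(s)\ge A'(s)(t-s)-3\theta$, which implies (10). The same argument applies to $z_1$. Thus a good point is never rejected.

*Queries.* For $I=[s,t]$ of length $h$, put $E(I)=A(t)-B(s)$. Call $I$ *active* if
$$2hB'(s)\le E(I)\le2hA'(t).$$
Query $0$ and $1$. Starting from $[0,1]$, proceed one generation at a time, bisecting every active interval longer than $1/(4K)$ and querying its midpoint. Accept if this ends without a rejection.

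*Acceptance is correct.* Call $[s,t]$ *switching* if the falling reply at $s$ and the rising reply at $t$ are true. A switching interval is active, because $h\psi'(s)\le\psi(t)-\psi(s)\le h\psi'(t)$ and $3\theta\le h/8$. It is longer than $1/(4K)$, because $Kh\ge\psi'(t)-\psi'(s)\ge\frac12-2\theta$. It is therefore bisected, and one of its halves is again switching. This cannot continue forever, so on acceptance $[0,1]$ is not switching.

Hence the rising reply at $0$ or the falling reply at $1$ is true. The corresponding endpoint has $\|\nabla\varphi\|\le3\Lambda r_*$, so it lies within $3Kr_*\le r_0$ of $x^*$.

*Number of queries.* Let $I=[s,t]$ and $\tilde I=[\tilde s,\tilde t]$ be active intervals of one generation, of length $h$, with $I$ to the left. By (10) and (11),
$$E(\tilde I)-E(I)\ge\tfrac h2\big(A'(t)+|B'(\tilde s)|\big)\ge\tfrac14\max\{h,\ E(I),\ -E(\tilde I)\}.$$
The values $E/h$ are thus at least $1/4$ apart and grow geometrically away from zero on each side. They lie in $[-4K,4K]$. So each of the $O(\log K)$ generations has $O(\log K)$ active intervals. This count uses only conditions that the procedure checks, so it holds for arbitrary replies. ∎

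### A.7. Proof of Theorem 7

Suppose that $Z$ contains a good point when step 4 begins. By Lemma 6 this point is never deleted. Either Compare accepts, or all remaining points are within $r_0/2$ of the good point. In both cases an output is within $r_0\le r_j$ of $x^*$.

We now use induction on $j$. For $j=0$, the map $u\mapsto u-\nabla\varphi(u)/\nu$ fixes $x^*$ and is $(1/Q)$-Lipschitz. The branch that follows true replies ends within $3^Jr_*/Q+2\delta\le r_*$ of $x^*$. So $Z$ contains a good point.

Let $j\ge1$, and assume that no good point ever enters $Z$. We show that a round starting within $r$ of $x^*$ ends within $r/2$.

The hypotheses of Lemma 5 hold at $k=1$. Suppose they hold through step $k$. The first inequality of that lemma gives $\varphi^*\le\Phi(x_k)\le F_k$. Apply Lemma 10 with $\bar x=x^*$ and $c=\varphi^*+4w$. Since $3Ne\le w$ and $N^2\le169Q$,
$$\lambda\|s_k-x^*\|^2\le\lambda r^2+5wN^2\le9\lambda r^2.$$
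The same bound holds for $s_1,\dots,s_{k-1}$, so $\|y_{k+1}-x^*\|\le3r$. Thus the hypotheses hold at step $k+1$. At the end of the round, (2) and Lemma 10 give
$$\frac\mu4\|x_N-x^*\|^2\le F_N-\varphi^*\le\frac{4\lambda r^2}{N^2}+5w\le\Big(\frac1{36}+\frac1{40}\Big)\mu r^2\le\frac{\mu r^2}{16}.$$
Hence the final $x$ is within $r_j$ of $x^*$. It is returned unless Compare accepts, and in that case Lemma 6 gives the conclusion.

Let $T_j$ be the maximal number of queries. We have $T_0=O(\log^2Q)$. For $j\ge1$ there are $O(\sqrt Q\log Q)$ calls of Model. Each test costs $O(Q\sqrt K\log Q)=O(Q^{2+j/2}\log Q)$ queries and adds $O(Q)$ points to $Z$. Step 4 makes at most $|Z|$ comparisons. Therefore
$$T_j\le O(\sqrt Q\log Q)\,\big(T_{j-1}+Q^{2+j/2}\log Q\big),$$
which gives the stated bound. ∎

### A.8. Final bound on the expected hitting time

Take $\varphi=f+\frac{\mu_J}2\|\cdot\|^2$. Its minimizer has norm at most $1$, so $(\varphi,0)$ is a level-$J$ problem. Since $\mu_J\le\epsilon$ and $\varphi$ is $2$-smooth, a point $z$ within $r_J=\xi$ of that minimizer satisfies
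$$f(z)\le\varphi^*+\xi^2\le f_*+\epsilon/2+\xi^2\le f_*+\epsilon.$$
By Theorem 7, the number of queries is at most some
$$T=O\big(\kappa^{1/2+3/(J-1)}\log^{J+2}\kappa\big).$$
Choose $J$ with $3/(J-1)<\omega$. Simulate each query by Lemma 1 with $S=O((3p-1)^{-2}\log(T/\beta))$ and take a union bound. The tolerance $\delta/5$ is at least $\kappa^{-C_\omega}$, and undoing the scaling multiplies it by $\min\{LR,LR^2\}$.

With $\beta=1/2$, each repetition succeeds with conditional probability at least $1/2$. The expected number of repetitions is at most two, which proves Theorem 8. ∎

## Appendix B. Detailed Proofs for Theorem 9

The notation in this appendix is independent of that in Section 3.

### B.1. A tree of objectives

For an integer $k\ge1$ set
$$M=4\cdot40^k,\qquad\gamma=\frac1{4M^{3/2}},\qquad s=\frac{9^{-k}}8,\qquad L=\frac{4s}\gamma,\qquad\epsilon=\frac s{2\sqrt M}.$$
Since $40^{3/2}>243$, we have $L\ge8\cdot27^k$.

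Let $\Delta=\{x\in\mathbb R^q:x\ge0,\ \sum_bx_b\le1\}$, and let $\mathcal B$ be the unit ball of $(\mathbb R^D)^M$, with $D$ chosen later. We write points of $X=\Delta^k\times\mathcal B$ as $(x,z)$. They have norm at most $R=\sqrt{k+1}$, and the starting point is $0$.

Consider words of length at most $k$ over $\{1,\dots,q\}$. Words of length $k$ are *leaves*. Two words are *incomparable* if neither is a prefix of the other. Define affine functions on $\Delta^k$ by
$$d_\emptyset=0,\qquad d_{\tau b}=3d_\tau+2(1-x_{|\tau|+1,b}).$$
Each is $3^k$-Lipschitz, and
$$0\le d_\tau\le3^{|\tau|},\qquad3d_\tau\le d_{\tau b}\le3d_\tau+2,\qquad d_\tau+d_{\tau'}\ge2\ \text{ for incomparable }\tau,\tau'.\tag{12}$$
The last inequality follows by considering the first position at which $\tau$ and $\tau'$ differ.

For nonempty $\tau$ put $W_\tau=3^{|\tau|}(1-d_\tau)$ and $V_\tau=9^{-|\tau|}d_\tau$. For each leaf $\sigma$ and each $i\le M$, draw $e_{\sigma,i}$ independently and uniformly from the unit sphere of the $i$th block $\mathbb R^D$. Define
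$$G_\sigma(z)=s\Big(2+\max_{1\le i\le M}\{\langle e_{\sigma,i},z\rangle-i\gamma\}\Big),$$
$$F_\sigma=\max\big\{G_\sigma,\ \ V_\tau\ (\tau\text{ a nonempty prefix of }\sigma),\ \ W_\tau\ (\tau\text{ not a prefix of }\sigma)\big\},$$
$$f_\sigma(u)=\min_{u'\in X}\big\{F_\sigma(u')+\tfrac L2\|u'-u\|^2\big\}.$$

On $\mathcal B$ we have $0<G_\sigma\le3s$. The Moreau envelope $f_\sigma$ is convex and $L$-smooth. It has the same minimum and minimizers as $F_\sigma$ on $X$, so Assumption 1 holds.

Take $x_{i,\sigma_i}=1$ for all $i$ and $z=-M^{-1/2}\sum_ie_{\sigma,i}$. At this point the terms $V_\tau$ of $F_\sigma$ vanish and its terms $W_\tau$ are negative. Hence
$$\min f_\sigma+\epsilon\le s\Big(2-\frac1{2\sqrt M}\Big).\tag{13}$$

### B.2. At most $q+1$ replies at every point

For a query $u$, let $(\bar x,\bar z)$ be its projection onto $X$, and set
$$\mathcal N(u)=\{(x,z)\in X:\|x-\bar x\|\le3^{-k}/8,\ \|z-\bar z\|\le\gamma/4\}.$$

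**Lemma 11** *The minimizer defining $f_\sigma(u)$ lies in $\mathcal N(u)$. Consequently $f_\sigma(u)$ and $\nabla f_\sigma(u)$ depend only on the restriction of $F_\sigma$ to $\mathcal N(u)$, and $f_\sigma(u)\ge\min_{\mathcal N(u)}F_\sigma$.*

**Proof** Let $F$ be convex and $C$-Lipschitz on a closed convex set. Let $P$ minimize $F+\frac L2\|\cdot-y\|^2$ on that set, and let $\bar y$ be the projection of $y$ onto it. Then
$$F(P)+\tfrac L2\|P-y\|^2+\tfrac L2\|P-\bar y\|^2\le F(\bar y)+\tfrac L2\|\bar y-y\|^2$$
and $\|\bar y-y\|^2+\|P-\bar y\|^2\le\|P-y\|^2$. Together these give $L\|P-\bar y\|^2\le F(\bar y)-F(P)$, so $\|P-\bar y\|\le C/L$.

Apply this to each of the two variables, holding the other at its optimal value. The Lipschitz constants are at most $9^k$ in $x$ and $s$ in $z$, which gives the two radii. Finally, $\nabla f_\sigma(u)=L(u-P)$ for the joint minimizer $P$. ∎

By (12), the words $\tau$ with $d_\tau(\bar x)<1/2$ are pairwise comparable. Let $\nu=\nu(u)$ be the longest one. Partition the leaves into the following classes:

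- the leaves that do not have $\nu$ as a prefix;
- if $\nu$ is not a leaf, for each $b$ the leaves with prefix $\nu b$;
- if $\nu$ is a leaf, the singleton $\{\nu\}$.

There are at most $q+1$ nonempty classes.

**Lemma 12** *On $\mathcal N(u)$, the functions $F_\sigma$ within one class coincide. If $\sigma\ne\nu$, then on $\mathcal N(u)$ the function $F_\sigma$ is at least $3s$ and does not depend on the random vectors.*

**Proof** On $\mathcal N(u)$ we have $d_\nu\le5/8$, and $d_{\nu b}\ge3/8$ for every child $\nu b$ of $\nu$.

Suppose that $\nu$ is not a prefix of $\sigma$. Then $F_\sigma$ contains the term $W_\nu\ge\frac38\,3^{|\nu|}>1$, which dominates $G_\sigma$ and every $V_\tau$. It also dominates every $W_\tau$ missing from $F_\sigma$. Indeed, such a $\tau$ is a prefix of $\sigma$, so there are two possibilities. If $\tau$ is a proper prefix of $\nu$, then $W_\tau\le3^{|\nu|-1}$. If $\tau$ is incomparable with $\nu$, then $W_\tau<0$ by (12). Hence $F_\sigma=\max_{\tau\ne\emptyset}W_\tau>1$.

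Suppose that $\nu b$ is a prefix of $\sigma$. Every proper extension $\tau$ of $\nu b$ has $d_\tau\ge9/8$, so $W_\tau<0$. Also, $d_\tau\ge3/8$ implies $3d_\tau+2\le9d_\tau$, so $V_\tau$ does not increase along extensions of $\nu b$. Finally $G_\sigma\le3s\le V_{\nu b}$. Thus $F_\sigma$ is the maximum of the $V_\tau$ over nonempty prefixes of $\nu b$ and the $W_\tau$ over words incomparable with $\nu b$. This function depends only on $\nu b$. ∎

### B.3. Final bound on the hitting time

At a query $u$, the oracle picks a nonempty class uniformly at random. It returns the common value and gradient at $u$ of the functions $f_\sigma$ in that class, which are well defined by Lemmas 11 and 12. For every leaf $\sigma$, the reply is exact for $f_\sigma$ with probability at least $1/(q+1)\ge p$.

Let the objective be $f_{\sigma^*}$ for an independent, uniformly random leaf $\sigma^*$. The interaction with the oracle does not depend on $\sigma^*$.

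Say that a query *visits* the leaf $\sigma$ if $\nu(u)=\sigma$. Define an auxiliary run with the same random choices. In it, the $i$th visit to $\sigma$ is answered using only the first $\min\{i,M\}$ affine pieces of $G_\sigma$. Lemma 11 also holds for these truncated functions.

In the auxiliary run, the query that makes the $i$th visit to $\sigma$ is chosen without using $e_{\sigma,l}$ for any $l\ge i$. By Chebyshev's inequality, for each such $l$ the probability that this visit occurs and has $|\langle e_{\sigma,l},\bar z\rangle|>\gamma/4$ is at most $16/(D\gamma^2)$. Choose $D\ge64q^kM^2/\gamma^2$. Then, with probability at least $3/4$, this happens for no $\sigma$ and no $i\le l\le M$. Call this event $\mathcal E$.

On $\mathcal E$, at the $i$th visit to $\sigma$ with $i\le M$, we have $|\langle e_{\sigma,l},z\rangle|\le\gamma/2$ throughout $\mathcal N(u)$ for all $l\ge i$. Piece $i$ of $G_\sigma$ then dominates all later pieces there. So the actual and auxiliary runs coincide. Moreover, at such a visit,
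$$f_\sigma(u)\ge s\Big(2-\frac\gamma2-M\gamma\Big)\ge s\Big(2-\frac3{8\sqrt M}\Big).$$
By (13), $u$ is not $\epsilon$-accurate for $f_\sigma$. A query that does not visit $\sigma$ has $f_\sigma(u)\ge3s$ by Lemmas 11 and 12, so it is not $\epsilon$-accurate either.

Let $T=Mq^k/4=(40q)^k$. In the first $T$ calls of the auxiliary run, at most $q^k/4$ leaves are visited more than $M$ times. The leaf $\sigma^*$ is among them with probability at most $1/4$. Hence
$$\mathbb P(N_\epsilon\le T)\le\mathbb P(\mathcal E^c)+\tfrac14\le\tfrac12.$$
By averaging, the same bound holds for some fixed choice of $\sigma^*$ and of the vectors.

This instance has $LR^2/\epsilon=\kappa_k:=512(k+1)1600^k$. Given $\kappa\ge\kappa_1$, choose $k$ with $\kappa_k\le\kappa<\kappa_{k+1}$ and rescale the instance to the prescribed $L$ and $R$. The prescribed accuracy is then at most that of the instance, so the lower bound $T$ still applies. Since $\log_21600<11$ and $q\ge2$,
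$$\kappa^{1/2+(\log_2q)/11}\le\kappa_{k+1}^{1/2+(\log_2q)/11}\le c_q^{-1}(40q)^k$$
for some $c_q>0$. This proves Theorem 9. ∎
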